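# OPERATOR DUALITY WITHOUT WEAK OPTIMALITY FOR CONCAVE VECTOR PROBLEMS WITH POLYHEDRAL FLAT PIECES

Claude

*Autonomous unpublished manuscript*

Tran Quoc Chien proved strong duality with dual attainment for the operator dual of a concave vector problem, assuming Slater's condition and the weak order. We extend this theorem to the Pareto order and to the intermediate orders. We assume that the chains of faces of the ordering cone that meet the strict cone have bounded length, and that the objective satisfies a polyhedrality condition on the sets where it is affine modulo such a face. Both assumptions are automatic for the weak order. With finitely many objectives, the theorem covers all feasible problems with everywhere defined concave analytic objectives and linear constraints, without proper efficiency or Slater's condition. We determine the rank that the multipliers need in the worst case. In finite dimensions, for the Pareto order of a closed pointed cone, a local form of the polyhedrality condition is necessary and sufficient for attainment at all maximal points of all concave quadratic modifications of the objective.

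## 0. INTRODUCTION

Let $X,Q,Y$ be real linear spaces. A star denotes the algebraic dual, and cor and icr denote the core and the intrinsic core. The space $Y$ is ordered by a convex cone $Y_+\ni0$ with $Y_+-Y_+=Y$. The strict order is given by a nonempty set $K\subset Y_+$, written $Y_{++}$ in [1], such that

$$0\notin K,\qquad tK=K\quad(t>0),\qquad K+Y_+\subset K .$$

The choice $K=\operatorname{cor}Y_+$ is the *weak optimality condition*. For a pointed cone, $K=Y_+\setminus\{0\}$ gives the *Pareto order*. For $M\subset Y$ we put

$$\operatorname{Sup}M=\{y:\ y\notin M-K,\ \ y-K\subset M-K\},\qquad \operatorname{Max}M=M\cap\operatorname{Sup}M ,$$

and define Inf and Min in the same way with $-K$ in place of $K$. Under weak optimality these are the usual weak suprema and infima [2]. For the Pareto order, $\operatorname{Max}M$ is the set of efficient points.

Let $\Phi:X\times Q\to Y\cup\{-\infty\}$ be concave and let $f=\Phi(\cdot,0)$. We always suppose that the set $f(X)$ of finite values of $f$ is nonempty. For a linear operator $l:Q\to Y$ put

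$$v(l)=\{y\in Y:\ \Phi(x,q)+l(q)-y\notin K\ \text{ for all }(x,q)\in\operatorname{dom}\Phi\},$$

and let $V$ be the union of all the sets $v(l)$. The primal problem and its *operator dual* are

$$\text{(P)}\quad\text{Max-Sup } f(X),\qquad\qquad\text{(D)}\quad\text{Min-Inf } V .$$

Call $y$ *undominated* if $y\notin f(X)-K$. Every point of $V$ is undominated (weak duality), and $V+K\subset V$. *Slater's condition* requires $0$ to lie in the intrinsic core of the projection of $\operatorname{dom}\Phi$ to $Q$.

The strong duality theorem of [1], in its form with attainment (Theorem 2.8 there), gives

$$\operatorname{Sup}f(X)=\operatorname{Inf}V=\operatorname{Min}V \tag{0.1}$$

under Slater's condition and weak optimality. Later work on the weak order has refined the regularity assumptions and characterized stable duality [2, 3, 4, 5]. For the Pareto order, attainment is known at properly efficient points [1, 3, 6], for linear problems with the componentwise order [7], and for strictly concave $\Phi$ [1, Theorem 2.11]. Other treatments of Pareto points change the dual object, using lexicographic comparisons [8], a Lagrangian restricted to a subset [9], or convex processes as multipliers [10].

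The difficulty already appears for $\Phi(x,q)=(-(x-q)^2,\,x)$ with the Pareto order of $\mathbb R^2$. The value $0$ is maximal, but no strictly positive weight supports $f(X)$ there, and $\Phi$ is not strictly concave. Nevertheless $0\in v(l)$ for $l(q)=(0,-q)$.

We keep the dual (D) and prove the following.

* Suppose that the order has finite height $r$ (Definition 1.1), as it does whenever $\dim Y<\infty$. Then (0.1) holds under Slater's condition and the strong polyhedrality condition 2.2 at the proper faces meeting $K$. Operators of rank at most $r$ attain all supremal points (Theorems 2.4 and 2.6). The theorem of [1] is the case $r=1$.
* For finite height, (0.1) holds without Slater's condition on polyhedral domains, for sums of everywhere defined analytic, strictly concave, separable and piecewise affine concave terms (Corollary 2.9).
* The rank $r$ is best possible for every order of finite height, and the theorem can fail for infinite height (Theorem 3.2 and Example 3.3).
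* For the Pareto order of a closed pointed cone in finite dimensions, Theorem 3.4 characterizes the concave maps for which attainment at all maximal points survives the addition of concave quadratic terms and linear constraints.

The method is a facial reduction in the sense of Borwein and Wolkowicz [11], applied to the ordering cone. Describing a Pareto point by a sequence of weights is also a known idea [8, 12], and our use of analyticity follows Rockafellar's faithful convexity [13]. What is added here is the passage from such a sequence to a single linear operator, and the determination of when this passage is possible.

## 1. REDUCTION ALONG THE FACES OF THE CONE

**1.1. Definition.** A *face* is a convex cone $F$ with $0\in F\subset Y_+$ such that $a,b\in Y_+$ and $a+b\in F$ imply $a,b\in F$. We write $J_F=F-F$, so that $J_F\cap Y_+=F$. By $F^\sharp$ we denote the set of $\eta\in Y^*$ that are nonnegative and not identically zero on $F$.

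The *height* $r$ of the order is the supremum of the numbers of members of chains of faces that meet $K$.

We have $r\le\dim Y$, and $r=1$ exactly under weak optimality. For the Pareto order, the cone $\mathbb R^m_+$ has height $m$, the positive semidefinite $n\times n$ matrices have height $n$, and a Lorentz cone, even of infinite dimension, has height $2$.

**1.2. Lemma.** If $r<\infty$ and a face $F$ meets $K$, then $\emptyset\ne\operatorname{icr}F\subset K$.

Proof. For $k\in F\cap K$, the set $F_k=\{p\in Y_+: k-\varepsilon p\in Y_+\text{ for some }\varepsilon>0\}$ is a face with $k\in F_k\subset F$. Choose $k$ with $F_k$ maximal. For $p\in F$, the face $F_{k+p}$ contains $F_k$ and $p$, so $p\in F_k$. Hence $F_k=F$ and $k\in\operatorname{icr}F$. If $p\in\operatorname{icr}F$, then $p-\varepsilon k\in F$ for some $\varepsilon>0$, so $p\in K$. ∎

**1.3. Definition.** A concave map $G$ is *$F$-flat* on a convex set $S$ if all its defects

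$$G(\lambda w+(1-\lambda)w')-\lambda G(w)-(1-\lambda)G(w')\qquad(w,w'\in S,\ 0<\lambda<1)$$

belong to $F$.

Equivalently, $G$ agrees on $S$, modulo $J_F$, with an affine map. In this case $\eta\circ G$ is concave on $S$ for every $\eta\in F^\sharp$. Since $F$ is a face, a sum of concave maps is $F$-flat on $S$ if and only if each summand is.

**1.4. Definition.** Fix $y\in Y$. For $w=(x,q)\in\operatorname{dom}\Phi$, an operator $l$ and a face $F$, put

$$\Lambda_l(w)=\Phi(w)+l(q)-y,\qquad S(F,l)=\{w\in\operatorname{dom}\Phi:\ \Lambda_l(w)\in J_F+Y_+\}.$$

The pair $(F,l)$ is *admissible* if $\Lambda_l$ maps $S(F,l)$ into $J_F$. A *multiplier* of an admissible pair is a pair $(\eta,q^*)\in F^\sharp\times Q^*$ with

$$\eta(\Lambda_l(w))+q^*(q)\le0\qquad\text{for all }w=(x,q)\in S(F,l).$$

The set $S(F,l)$ is convex, and for an admissible pair $\Phi$ is $F$-flat on it. Every pair $(Y_+,l)$ is admissible, with $S(Y_+,l)=\operatorname{dom}\Phi$. Moreover,

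$$(F,l)\text{ admissible and }F\cap K=\emptyset\quad\Longrightarrow\quad y\in v(l), \tag{1.4.1}$$

because a value of $\Lambda_l$ in $K$ would lie in $J_F\cap Y_+=F$.

**1.5. Lemma.** Let $r<\infty$, let $(F,l)$ be admissible and let $F$ meet $K$. Suppose that $u\in J_F$ and that $\Lambda_l-u$ takes no value in $K$ on a nonempty convex set $S'\subset S(F,l)$. Then some $\eta\in F^\sharp$ satisfies $\eta\circ\Lambda_l\le\eta(u)$ on $S'$.

Proof. The set $\Lambda_l(S')-u-F$ is a convex subset of $J_F$. It misses $K$, so by Lemma 1.2 it misses the nonempty core of $F$ in $J_F$. Separate the two sets in $J_F$ and extend the functional to $Y$. ∎

We write $q^*\otimes e$ for the operator $q\mapsto q^*(q)e$.

**1.6. Lemma. (Reduction.)** Let $(\eta,q^*)$ be a multiplier of an admissible pair $(F,l)$. Choose $e\in F$ with $\eta(e)=1$, and put

$$F'=F\cap\ker\eta,\qquad l'=l+q^*\otimes e .$$

Then $F'$ is a face strictly contained in $F$, the pair $(F',l')$ is admissible, and $S(F',l')\subset S(F,l)$.

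Proof. The first assertion follows from $\eta\in F^\sharp$. Let $\Lambda_{l'}(w)=u+p$ with $u\in J_{F'}$ and $p\in Y_+$. Since $l'-l$ has values in $J_F$, we get $w\in S(F,l)$. Admissibility gives $\Lambda_l(w)\in J_F$, so $p\in J_F\cap Y_+=F$. Therefore

$$0\le\eta(p)=\eta(\Lambda_l(w))+q^*(q)\le0 .$$

Thus $p\in F'$ and $\Lambda_{l'}(w)\in J_{F'}$. ∎

A *polyhedron* is the intersection of an affine subspace, of any codimension, with finitely many sets $\{c\ge0\}$, where $c$ is an affine function. A convex set $U$ is *relatively open* if $U=\operatorname{icr}U$. The next lemma collects standard scalar facts in the algebraic form that we need.

**1.7. Lemma.** Let $W$ be a linear space and let $A:W\to Q$ be linear.

(a) Let $g$ be a real concave function on a convex set $C\subset W$, with $0\in\operatorname{icr}A(C)$ and $g\le0$ on $C\cap\ker A$. Then $g+q^*\circ A\le0$ on $C$ for some $q^*\in Q^*$.

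(b) Let $g$ be a real concave function on a relatively open convex set $U$, and let $P$ be a polyhedron. If $U\cap P\cap\ker A$ is nonempty and $g\le0$ on it, then $g+q^*\circ A\le0$ on $U\cap P$ for some $q^*\in Q^*$.

(c) If a polyhedron $P$ misses $\ker A$, then $q^*\circ A\le-1$ on $P$ for some $q^*\in Q^*$.

Proof. (a) The function $\psi(q)=\sup\{g(w):w\in C,\ Aw=q\}$ is concave on $A(C)$ and finite at $0\in\operatorname{icr}A(C)$. Hence it is finite on $A(C)$. By the Hahn–Banach theorem it has a supergradient $-q^*$ at $0$. Since $\psi(0)\le0$, the assertion follows.

(b) Translate a point of $U\cap P\cap\ker A$ to the origin. Let $W_0$ be the intersection of $\operatorname{aff}U$ with the affine subspace defining $P$. Then $P\cap W_0=\{w\in W_0:c(w)\in\mathbb R^n_+\}$ for an affine map $c$. Put $N=W_0\cap\ker A$. The function

$$\varphi(t)=\sup\{g(w):w\in U\cap N,\ c(w)=t\}$$

is concave on the relatively open set $c(U\cap N)$. It is nonpositive at the points of this set that lie in $\mathbb R^n_+$, in particular at $c(0)$, and so it is finite throughout.

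A finite-dimensional concave program with affine constraints, a finite value and a feasible point in the relative interior of the domain has Lagrange multipliers [14, Theorem 28.2]. Hence $g+\langle\mu,c\rangle\le0$ on $U\cap N$ for some $\mu\in\mathbb R^n_+$. Apply (a) to $g+\langle\mu,c\rangle$ on $U\cap W_0$, and use $\langle\mu,c\rangle\ge0$ on $P\cap W_0$.

(c) A nonempty polyhedron is the sum of a linear subspace $N$ and a finite-dimensional polyhedron. The image of $A(P)$ in $Q/A(N)$ is therefore a finite-dimensional polyhedron. It does not contain $0$, so it can be strictly separated from $0$. ∎

## 2. OPERATOR DUALITY

**2.1. Polyhedrality Condition at a face $F$:** For every nonempty convex set $S\subset\operatorname{dom}\Phi$ on which $\Phi$ is $F$-flat, there are a relatively open convex set $U$ and a polyhedron $P$ such that

(i) $S\subset U\cap P\subset\operatorname{dom}\Phi$, and $\Phi$ is $F$-flat on $U\cap P$;

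(ii) for every $\eta\in F^\sharp$, the restriction of $\eta\circ\Phi$ to $U\cap P$ extends to a real concave function on $U$.

**2.2. Strong Polyhedrality Condition at $F$:** Condition 2.1 holds, and $U$ can always be taken to be an affine subspace.

Proposition 2.8 will verify these conditions for a large class of maps. We use the following hypothesis.

**(H)** The height $r$ is finite. The polyhedrality condition holds at every face $F\ne Y_+$ that meets $K$. In addition, either Slater's condition holds or the polyhedrality condition holds at $Y_+$.

**2.3. Lemma.** Assume (H). Let $y$ be undominated, let $(F,l)$ be admissible for $y$, and let $F$ meet $K$.

(a) If $S(F,l)$ meets $X\times\{0\}$, then $(F,l)$ has a multiplier.

(b) If $S(F,l)$ misses $X\times\{0\}$ and the strong polyhedrality condition holds at $F$, then some $q^*\in Q^*$ satisfies $q^*(q)\le-1$ for all $(x,q)\in S(F,l)$.

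Proof. Put $S=S(F,l)$ and $A(x,q)=q$. We may suppose $S\neq\emptyset$. Whenever Condition 2.1 holds at $F$, it applies to $S$, and admissibility gives

$$S=\{w\in U\cap P:\ \Lambda_l(w)\in J_F\}.$$

On $U\cap P$ the map $\Lambda_l$ is affine modulo $J_F$. Hence $S=U\cap P'$, where $P'$ is the intersection of $P$ with an affine subspace.

(a) Apply Lemma 1.5 with $S'=S\cap\ker A$ and $u=0$. It gives $\eta\in F^\sharp$ with $\eta\circ\Lambda_l\le0$ on $S\cap\ker A$. If $F=Y_+$ and Slater's condition holds, Lemma 1.7(a) provides $q^*$. Otherwise Condition 2.1 holds at $F$. Then $\eta\circ\Lambda_l$ extends from $S=U\cap P'$ to a concave function on $U$, and Lemma 1.7(b) provides $q^*$.

(b) Here $S=U\cap P'$ is a polyhedron, so Lemma 1.7(c) applies. ∎

**2.4. Theorem. (Direct Duality.)** Under (H), every $y\in\operatorname{Sup}f(X)$ belongs to $v(l)$ for an operator $l$ of rank at most $r$, and

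$$\operatorname{Max}f(X)\subset\operatorname{Sup}f(X)\subset\operatorname{Min}V .$$

Proof. Start with the admissible pair $(Y_+,0)$. Suppose that we have reached an admissible pair $(F,l)$ and that there is $k\in F\cap K$. Since $y$ is supremal, $f(x)-(y-k)\in K$ for some $x$. Thus

$$\Lambda_l(x,0)\in-k+K\subset J_F+Y_+ ,$$

which means $(x,0)\in S(F,l)$. Lemma 2.3(a) gives a multiplier. Lemma 1.6 then gives an admissible pair with a strictly smaller face, and changes $l$ by an operator of rank at most one.

After at most $r$ such steps the face misses $K$, and $y\in v(l)$ by (1.4.1). All points of $y-K$ are dominated, so none of them belongs to $V$. Hence $y\in\operatorname{Min}V$. ∎

For the converse we do not assume that $f(X)-Y_+$ is closed. The next lemma takes the place of that assumption.

**2.5. Lemma.** Assume (H) and the strong polyhedrality condition at every face $F\neq Y_+$ that meets $K$. If $y$ is undominated, $k\in K$ and $y+k\in V$, then $y+tk\in V$ for all $t>0$.

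Proof. Let $y+k\in v(l_0)$. All pairs below are admissible for $y$, and their faces contain $k$. If some set $S(F,l)$ is empty, then $y\in v(l)$ and we are done. So we suppose that these sets are nonempty.

*Step 1.* Start with $(Y_+,l_0)$. At a pair $(F,l_0)$, Lemma 1.5 with $u=k$ gives $\eta\in F^\sharp$ such that $\eta\circ\Lambda_{l_0}\le\eta(k)$ on $S(F,l_0)$. If $\eta(k)=0$, then $(\eta,0)$ is a multiplier, and Lemma 1.6 makes the face smaller while keeping $k$ in it and leaving $l_0$ unchanged. Since $r<\infty$, we reach a pair $(F_0,l_0)$ and a functional $\eta_0\in F_0^\sharp$ with

$$\eta_0(k)=1,\qquad\eta_0\circ\Lambda_{l_0}\le1\ \text{ on }S(F_0,l_0). \tag{2.5.1}$$

*Step 2.* Starting from $(F_0,l_0)$, we find a pair with a multiplier $(\eta,q^*)$ such that $\eta(k)>0$. Let the current pair $(F,l)$ satisfy $k\in F\subset F_0$ and $S(F,l)\subset S(F_0,l_0)$.

If $S(F,l)$ misses $X\times\{0\}$, then $F\ne Y_+$, because $f(X)\neq\emptyset$. Let $q_1^*$ be given by Lemma 2.3(b). By (2.5.1),

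$$\bigl(\eta_0,\ \eta_0\circ(l_0-l)+q_1^*\bigr)$$

is a multiplier of the required kind.

If $S(F,l)$ meets $X\times\{0\}$, Lemma 2.3(a) gives a multiplier $(\eta,q^*)$. Either $\eta(k)>0$, or Lemma 1.6 leads to a smaller face that still contains $k$, and we repeat the argument. The second alternative can occur only finitely often.

*Step 3.* Normalize the multiplier from Step 2 by $\eta(k)=1$, and put $l'=l+q^*\otimes k$. Suppose that $p=\Lambda_{l'}(w)-tk\in K$ for some $w$ and some $t>0$. Then $w\in S(F,l)$, so $p\in J_F\cap Y_+=F$. But $\eta(p)\le-t<0$, a contradiction. Hence $y+tk\in v(l')$. ∎

**2.6. Theorem. (Strong Duality.)** Assume (H) and the strong polyhedrality condition at every face $F\ne Y_+$ that meets $K$. Then

$$\operatorname{Sup}f(X)=\operatorname{Inf}V=\operatorname{Min}V ,$$

and every point of this set is attained in the dual by an operator of rank at most $r$.

Proof. By Theorem 2.4 and the inclusion $\operatorname{Min}V\subset\operatorname{Inf}V$, it remains to show that every $y\in\operatorname{Inf}V$ is supremal.

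We have $y+K\subset V+K\subset V$. If $y+k\in f(X)$ for some $k\in K$, then the point $y+k/2$ of $V$ is dominated, which is impossible. So $y$ is undominated.

Suppose that $y-k$ is undominated for some $k\in K$. Since $(y-k)+2k\in V$, Lemma 2.5 gives $y-k/2\in V$. This contradicts $y\notin V+K$. Hence $y-K\subset f(X)-K$. ∎

**2.7. Remark.** Under weak optimality no proper face meets $K$, so Theorem 2.6 requires only concavity and Slater's condition. This recovers [1, Theorem 2.8], since in that case every complete class of operators gives the same set $V$ [1, Proposition 2.6].

If $\Phi$ is strictly concave, in the sense that its defects at distinct points lie in $\operatorname{cor}Y_+$, then the flat sets for proper faces are singletons and Condition 2.2 holds at those faces. For orders of finite height and the class of all operators, Theorem 2.6 thus strengthens the inclusion of [1, Theorem 2.11] to (0.1).

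We now verify the polyhedrality conditions. A map $G$ on a relatively open convex set $U$ is called *analytic* if, for every $\eta\in Y^*$, the function $\eta\circ G$ is real analytic on every open segment in $U$. Polynomial maps are analytic.

A real function is called *elementary* if it has the form $h\circ B$, where $B$ is affine and $h$ is one of the following:

1. a strictly concave function;
2. a concave function of one real variable;
3. a minimum of finitely many affine functions;
4. the negative of a strictly convex norm.

**2.8. Proposition.** Let $U\subset X\times Q$ be relatively open and convex, and let $P$ be a polyhedron. Suppose that $\operatorname{dom}\Phi=U\cap P$ and that on this set

$$\Phi=G+\sum_{i=1}^n\psi_i\,k_i , \tag{2.8.1}$$

where $G:U\to Y$ is concave and analytic, the functions $\psi_i:U\to\mathbb R$ are elementary, and $k_i\in Y_+$. Then the polyhedrality condition holds at every face. If $U=X\times Q$, the strong condition holds at every face.

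Proof. First let an elementary function $h\circ B$ be affine on a nonempty convex set $S\subset U$. We claim that it is affine on $U\cap P'$ for some polyhedron $P'\supset S$. We take for $P'$ the inverse image under $B$ of the following set.

* In case 1, take $B(S)$, which is a point.
* In case 2, take the closure of the interval $B(S)$. Here we use the continuity of $h$ on the relatively open interval $B(U)$.
* In case 3, with $h=\min_j a_j$, take a set $\{h=a_j\}$ that contains $B(S)$. Such a set exists. Otherwise choose for each $j$ a point of $B(S)$ at which $a_j>h$. At the average of these points we would have $a_j>h$ for all $j$.
* In case 4, take a closed ray from the origin containing $B(S)$. It exists by strict convexity of the norm.

Now let $\Phi$ be $F$-flat on $S$. Then $G$ is $F$-flat on $S$, and $\psi_i$ is affine on $S$ whenever $k_i\notin F$. For these indices choose polyhedra $P_i\supset S$ as above.

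The map $G$ is also $F$-flat on the relatively open set $U'=U\cap\operatorname{aff}S$. To see this, let $a$ be affine with $(G-a)(S)\subset J_F$, and let $w\in U'\setminus S$. Choose a polytope in $S$ whose affine hull contains $w$. The line through $w$ and a relative interior point of this polytope meets $S$ in a nondegenerate segment. If $\eta$ vanishes on $J_F$, then $\eta\circ(G-a)$ vanishes on that segment, and by analyticity it vanishes at $w$. Thus $(G-a)(w)\in J_F$.

The sets $U'$ and $P\cap\bigcap_{k_i\notin F}P_i$ therefore satisfy 2.1(i). For $\eta\in F^\sharp$, the functions $\eta\circ G$ and $\eta(k_i)\psi_i$ with $k_i\in F$ are concave on $U'$. Each remaining term agrees on $U\cap P_i$ with an affine function. This proves 2.1(ii). If $U=X\times Q$, then $U'$ is an affine subspace. ∎

**2.9. Corollary.** Let the order have finite height, and let $\Phi$ be as in Proposition 2.8, with $f(X)\ne\emptyset$. Then $\operatorname{Sup}f(X)\subset\operatorname{Min}V$. If $U=X\times Q$, then (0.1) holds. Neither Slater's condition nor a normality condition is required.

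**2.10. Example 1. Lagrange dualization.** Let $r<\infty$. Consider the maximization of a concave map $f_0:X\to Y$ subject to $x\in C$ and $g(x)\in\mathbb R^n_+$, and suppose that the problem is feasible. Put $\Phi(x,q)=f_0(x)$ when $x\in C$ and $g(x)-q\in\mathbb R^n_+$, and $\Phi=-\infty$ otherwise. Then (0.1) holds in each of two cases.

(a) The set $C$ is a polyhedron, $g$ is affine, and $f_0$ has the form (2.8.1) on $X$. This is Corollary 2.9. It includes every linearly constrained problem with finitely many concave quadratic objectives, whether or not their Hessians are singular.

(b) The set $C$ is convex, $g$ is concave, Slater's condition holds, and $f_0$ is strictly concave. A flat set for a proper face then lies in a polyhedron $\{x\}\times(g(x)-\mathbb R^n_+)$ on which $\Phi$ is constant, so Theorem 2.6 applies.

**2.11. Example 2. Fenchel dualization.** Let $r<\infty$. Let $S_1,\dots,S_n\subset X$ be polyhedra with a common point, and let $f_1,\dots,f_n$ have the form (2.8.1) on $X$. Put $Q=X^n$ and

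$$\Phi(x,q)=\sum_i f_i(x+q_i)\qquad\text{when }x+q_i\in S_i\text{ for all }i ,$$

and $\Phi=-\infty$ otherwise. Corollary 2.9 gives (0.1).

The operator $l=(l_1,\dots,l_n)$ constructed in Theorem 2.4 satisfies $\sum_i l_i=0$, as the Fenchel dual of [1] requires. Indeed, if this holds at one step, then $\Lambda_l$ and the nonempty set $S(F,l)$ are invariant under all translations by $(-h,h,\dots,h)$, $h\in X$. The next functional $q^*$ must therefore vanish at every $(h,\dots,h)$.

## 3. SHARPNESS OF THE CONDITIONS

The constructions of this section use coordinates adapted to a chain of faces.

**3.1. Lemma.** Let $r<\infty$ and let a chain of faces meeting $K$ be given. There are faces $Y_+=F_1\supsetneq\dots\supsetneq F_{p+1}$, functionals $t_j\in F_j^\sharp$ and vectors $k_j\in F_j\cap K$ $(1\le j\le p)$ such that the given faces occur among $F_1,\dots,F_p$ and

$$F_{j+1}=F_j\cap\ker t_j,\qquad F_{p+1}\cap K=\emptyset,\qquad t_i(k_j)=\delta_{ij}.$$

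With $Y_0=\bigcap_j\ker t_j$, the following hold.

(α) If $y\in K$, then the numbers $t_1(y),\dots,t_p(y)$ are not all zero, and the first nonzero one is positive.

(β) If these numbers are nonnegative and not all zero, then $y+s\in K$ for some $s\in Y_0$.

For the Pareto order of a closed pointed cone in finite dimensions, $F_p$ can be any prescribed nonzero face.

Proof. Suppose that $F_j$ has been constructed and meets $K$. Let $F'$ be the largest given face strictly contained in $F_j$, or $\{0\}$ if there is none. Then $F'$ misses $\operatorname{icr}F_j$, so separation gives $\eta_j\in F_j^\sharp$ vanishing on $F'$. Put $F_{j+1}=F_j\cap\ker\eta_j$. As $r<\infty$, this process passes through all the given faces and ends at a face that misses $K$. For the last assertion of the lemma, on reaching the prescribed face choose $\eta_j$ positive on $Y_+\setminus\{0\}$.

Choose $k_j\in\operatorname{icr}F_j$ with $\eta_j(k_j)=1$. Then $\eta_i(k_j)=0$ for $i<j$. Subtracting from $\eta_j$ a suitable combination of $\eta_1,\dots,\eta_{j-1}$ gives $t_j$ with $t_j(k_i)=\delta_{ij}$ and $t_j=\eta_j$ on $F_j$. Property (α) follows by descending through the faces. In (β) take $s=\sum_jt_j(y)k_j-y$. ∎

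**3.2. Theorem.** For every order of finite height $r$ there is an everywhere defined concave polynomial $\Phi$ of degree at most two, with $Q=\mathbb R^r$, such that $0\in\operatorname{Max}f(X)$ and every $l$ with $0\in v(l)$ has rank $r$.

Proof. Apply Lemma 3.1 to a longest chain, so that $p=r$. For $x=(z_1,\dots,z_{r-1},s)\in\mathbb R^{r-1}\times Y_0$ put

$$\Phi(x,q)=s+q_1k_1+\sum_{j=1}^{r-1}\bigl(z_jk_{j+1}-(z_j-q_{j+1})^2k_j\bigr).$$

At $q=0$ either all the coordinates $t_j(\Phi)$ vanish, or the first nonzero one is negative. By (α), $0=f(0)$ is maximal.

Let $0\in v(l)$ and put $l_j=t_j\circ l$. We claim that $l_j(q)=-q_j$ for all $j$ and $q$, which gives rank $r$. Otherwise take the least $j$ for which this fails. Choose $q^0$ with $q^0_j+l_j(q^0)=1$, and choose $M>\max_i|l_i(q^0)|$. For $\tau>0$ put

$$q=\tau q^0,\qquad z_i=q_{i+1}\quad(i<j),\qquad z_i=\tau M\quad(i\ge j).$$

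The $i$-th coordinate of $\Phi(x,q)+l(q)$ is $0$ for $i<j$, is $\tau-O(\tau^2)$ for $i=j$, and is $\tau(M+l_i(q^0))-O(\tau^2)$ for $i>j$. For small $\tau$, property (β) lets us choose $s$ so that this vector lies in $K$. This contradicts $0\in v(l)$. ∎

In particular, the classes of rank-one operators in [1, Theorem 2.15] do not suffice when $r\ge2$.

**3.3. Example. (Infinite height.)** Let $X=Y=\ell^\infty$ with the Pareto order, let $Q=\mathbb R$, and put

$$\Phi(x,q)_n=x_{n-1}-(x_n/n-q)^2\qquad(n\ge1,\ x_0=0).$$

This is a concave quadratic map. Slater's condition holds, and so does Condition 2.2 at every face. The inequality $f(x)\ge0$ forces $x_1=0$, then $x_2=0$, and so on. Hence $0$ is maximal.

Let $l(q)=qu$ with $u\in\ell^\infty$. Since $u$ is bounded, there is a least $j$ with $j-1+u_j\ne0$. Take $q$ small and of the same sign as this number. Put $x_n=nq$ for $n<j$ and $x_n=(\|u\|+1)|q|$ for $n\ge j$. The coordinates of $\Phi(x,q)+qu$ vanish for $n<j$. The $j$-th coordinate is positive, and the later ones are at least $|q|-(\|u\|+2)^2q^2>0$. Thus $0\notin V$.

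We turn to the necessity of polyhedrality. Let $G:U\to Y$ be concave on an open convex set $U\subset\mathbb R^n$. A *quadratic modification* of $G$ is a map

$$\Phi(x,q)=G(w)+R(x,q),\qquad x=(w,x')\in\mathbb R^n\times\mathbb R^{n'},\quad q\in\mathbb R^{n''},$$

with domain $\{(x,q)\in P:w\in U\}$. Here $n'$ and $n''$ are arbitrary, $R$ is a concave polynomial of degree at most two, and $P$ is a polyhedron. A set $T\subset U$ is *locally polyhedral* if its intersection with every closed cube contained in $U$ is a polytope or is empty.

We shall use a theorem of Klee [15]: a compact convex set $C\subset\mathbb R^n$ is a polytope if the cone $\mathbb R_+(C-w)$ is closed for every $w\in C$.

**3.4. Theorem.** Let $\dim Y<\infty$, let $Y_+$ be closed and pointed, and let $K=Y_+\setminus\{0\}$. For a concave map $G$ on an open convex set $U\subset\mathbb R^n$, the following are equivalent.

(a) $\operatorname{Max}f(X)\subset\operatorname{Min}V$ for every quadratic modification of $G$.

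(b) For every nonzero face $F$, every maximal convex subset of $U$ on which $G$ is $F$-flat is locally polyhedral.

If (b) fails, then (a) fails for a modification in which $P$ is the whole space, so that Slater's condition holds.

For $Y_+=\mathbb R^m_+$ with $m\ge2$, condition (b) says that each maximal convex set on which one component of $G$ is affine is locally polyhedral.

Proof. The positive functionals span $Y^*$, so $G$ is locally Lipschitz. Every convex set on which $G$ is $F$-flat lies in a maximal one, and the maximal ones are closed in $U$. We also use the fact that a concave function $g$ with Lipschitz constant $L$ on a convex set $C$ has the finite concave extension $w\mapsto\sup_{w'\in C}(g(w')-L\|w-w'\|)$. In particular, a locally Lipschitz concave function on a convex set has a supergradient at every point of that set.

(b) ⇒ (a). Let $y=f(x_*)$ be maximal. The proof of Theorem 2.4 applies once we show that every admissible pair $(F,l)$ with $F\neq\{0\}$ has a multiplier.

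The set $S=S(F,l)$ contains $(x_*,0)$, and both summands of $\Phi$ are $F$-flat on it. Hence the projection of $S$ to $\mathbb R^n$ lies in a maximal convex set $T$ on which $G$ is $F$-flat. As in Proposition 2.8, $R$ is $F$-flat on $\operatorname{aff}S$. Therefore

$$S=\{(x,q)\in P\cap\operatorname{aff}S:\ w\in T,\ \Lambda_l(x,q)\in J_F\}$$

is the intersection of $\{(x,q):w\in T\}$ with a polyhedron. By (b), $S\cap B$ is a polytope for a small cube $B$ centred at $(x_*,0)$.

Lemma 1.5 gives $\eta\in F^\sharp$ with $\eta\circ\Lambda_l\le0$ on $S\cap(X\times\{0\})$. On $S\cap B$ the function $\eta\circ\Lambda_l$ is concave and Lipschitz, so it has a finite concave extension. Lemma 1.7(b) gives $q^*$ such that $\eta(\Lambda_l(x,q))+q^*(q)\le0$ on $S\cap B$. The left side is concave on $S$ and vanishes at $(x_*,0)$. Hence the inequality holds on all of $S$.

(a) ⇒ (b). Let $T$ be a maximal set for a nonzero face $F$, and suppose that $T$ is not locally polyhedral. Apply Klee's theorem to the intersection of $T$ with a suitable cube. Since the cones of a cube at its points are closed, we obtain a point of $T$ at which the cone of $T$ is not closed. After translations we may assume that this point is $0$ and that $G(0)=0$. Put $C=\mathbb R_+T$ and choose $d\in\overline C\setminus C$.

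Take the coordinates of Lemma 3.1 with $F_p=F$. Here $p\ge2$, since $F=Y_+$ would give $T=U$.

*Normalization.* Put $T_1=U$. Suppose that $j<p$ and that $G$ is $F_j$-flat on a convex set $T_j\supset T$. Then $t_j\circ G$ is concave on $T_j$ and affine on $T$. Take an affine majorant $\xi_j$ of this function on $T_j$ that touches it at a relative interior point of $T$. The two functions agree on $T$, so $\xi_j$ is linear. The set

$$T_{j+1}=\{w\in T_j:\ t_j(G(w))=\xi_j(w)\}$$

is convex and contains $T$, and $G$ is $F_{j+1}$-flat on it. Maximality gives $T_p=T$.

Let $\xi_p$ be a supergradient at $0$ of $t_p\circ G$ on $T$. Replace $G$ by $G-\sum_j\xi_jk_j$, which does not change the class of quadratic modifications. The functions $g_j=t_j\circ G$ now satisfy

$$g_1(w)=\dots=g_{j-1}(w)=0\ \Longrightarrow\ g_j(w)\le0\qquad(1\le j\le p), \tag{3.4.1}$$

and $T$ is the common zero set of $g_1,\dots,g_{p-1}$.

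*The modification.* Let $A:\mathbb R^n\to Q=\mathbb R^{n-1}$ be linear with kernel $\mathbb Rd$. Let $L$ be a Lipschitz constant of $g_p$ near $0$, and choose a linear function $c$ with $c(d)>L\|d\|$. For $x=(w,z,s)\in U\times\mathbb R^{p-1}\times Y_0$ put

$$\Phi(x,q)=G(w)+s+\sum_{j=1}^{p-1}\bigl(z_jk_{j+1}-z_j^2k_j\bigr)-\|Aw-q\|^2k_{p-1}+c(w)k_p ,$$

with the Euclidean norm.

Suppose that $\Phi(x,0)\in K$. Applying (α) and (3.4.1) to the coordinates $1,\dots,p-1$ in turn, we find that they all vanish and that $z=0$, $w\in T$ and $Aw=0$. Thus $w=\tau d$, and $\tau\le0$ because $d\notin C$. The last coordinate is then $g_p(w)+\tau c(d)\le0$, contrary to (α). Hence $0=f(0)$ is maximal.

*Absence of a multiplier.* Let $l$ be any operator and put $l_j=t_j\circ l$. By (β), to prove $0\notin v(l)$ it suffices to make the coordinates of $\Phi(x,q)+l(q)$ nonnegative and not all zero.

Suppose first that $l_j\ne0$ for some $j<p$, and take the least such $j$. Choose $q^0$ with $l_j(q^0)=1$ and choose $M>\max_i|l_i(q^0)|$. Put $w=0$, $q=\tau q^0$, $z_i=0$ for $i<j$, and $z_i=\tau M$ for $i\ge j$. For small $\tau>0$ the coordinates before the $j$-th vanish and all the others are positive.

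Suppose next that $l_1=\dots=l_{p-1}=0$. Since $Ad=0$, there is $d'\in C$ so close to $d$ that

$$c(d')-L\|d'\|+l_p(Ad')>0 .$$

Put $z=0$, $w=\tau d'$ and $q=Aw$. For small $\tau>0$ we have $w\in T$, so the first $p-1$ coordinates vanish. The last one is at least $\tau$ times the displayed number.

Thus $0\notin V$, and (a) fails. ∎

**3.5. Remark.** In Corollary 2.9, analyticity cannot be weakened to infinite differentiability, and polyhedral constraints cannot be replaced by concave quadratic ones, even under Slater's condition. Use the Pareto order of $\mathbb R^2$ and $Q=\mathbb R$. Let $\theta$ be a convex nondecreasing $C^\infty$ function that vanishes exactly on $(-\infty,0]$, and put

$$\Phi_1(x,q)=(-\theta(x^2-q),\,x),\qquad\Phi_2(u,x,q)=(-u^2,\,x)\quad\text{on }\{u-x^2\ge q\}.$$

In both problems $0$ is maximal. Let $l(q)=(aq,bq)$, and in the second problem take $u=q+x^2$. If $a\ne0$, choose $q$ small with $aq>0$, and put $x=(|b|+1)|q|$. If $a=0$, choose $x>0$ small, with $q=x^2$ in the first problem and $q=-x^2$ in the second. In every case $\Phi_i+l(q)\in K$, so $0\notin V$.
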